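# Tight Guarantees for Online Knapsack and Generalized Assignment with Bounded Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online stochastic knapsack and generalized assignment are usually stated in terms of a number $K$, where no query consumes more than $1/K$ of a resource. The best general guarantee is the $1-1/\sqrt K$ of Alaei, Hajiaghayi and Liaghat (2013). Tight guarantees for every $K$ are known when all sizes are equal (Jiang, Ma and Zhang 2021).

We show that equal sizes are the worst case in an exact sense. Any scheme for allocating $k$ identical units can be converted into a scheme for arbitrary random sizes in $[0,1]$. The new scheme serves each query with the same probability, and serves only while less than $k$ has been consumed. The conversion works instance by instance, for every distribution of the arrival order, and never looks at a size before deciding.

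This determines, for every $K$, the tight guarantee relative to the LP relaxation in the model of Alaei et al. It equals the guarantee for $K-1$ units facing expected demand $K$, and it is attained in polynomial time. We also obtain the tight guarantees for random arrival order and for soft capacities. When sizes are observed before the decision, we determine the optimal loss to within a factor $1+1/K$.

## 1. Introduction

Requests for a limited resource rarely have equal sizes. Advertisers pay different amounts per click, shipments differ in weight, and appointments differ in length. Each request is typically a modest fraction of the supply, and one would like to know how the achievable performance improves as this fraction shrinks. We consider three formulations.

**$k$-unit selection.** There are $k$ identical units, and each query either wants one unit or is absent. Alaei (2014) gave the guarantee $1-1/\sqrt{k+3}$. Jiang et al. (2021) characterized the tight guarantee $\gamma_k^*$ by a differential equation.

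**Online knapsack with bounded sizes.** The capacity is $K$, and each query has a random size in $[0,1]$. Alaei et al. (2013) obtained $1-1/\sqrt K$, even if a size is revealed only after the query is served. When sizes are observed in advance and $K=1$, the tight guarantee is $1/(3+e^{-2})$ (Jiang et al. 2021). To our knowledge, no tight guarantee was known for any $K\ge2$.

**Online generalized assignment.** There are several such knapsacks. A query may be assigned to at most one of them, and its reward and size depend on that choice.

### 1.1. Scope of this Paper

Queries are independent, with known and possibly different distributions of finite support. Their order is independent of all realizations and decisions. We compute guarantees for a *fixed* order chosen by an adversary and for a uniformly *random* order. The benchmark is the standard LP relaxation.

We study three capacity models.

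- **Hidden sizes.** A size is revealed after the query is served, and the capacity may never be exceeded. This is the model of Alaei et al. (2013).
- **Soft capacity.** A query may be served whenever the knapsack is not yet full. Our result is the same whether sizes are revealed before or after the decision.
- **Observed sizes.** A size is revealed before the decision, and the capacity may never be exceeded. This is the model of Jiang et al. (2021).

### 1.2. Contribution of this Paper

**An exact reduction.** Theorem 1 converts any $k$-unit scheme into a scheme for arbitrary sizes, preserving the service probability of every query. For soft capacities, the knapsack problem and the $k$-unit problem therefore have the same worst case under every distribution of the arrival order. For hard capacities, one spare unit suffices.

**Tight guarantees.** Let $\Gamma(k,\lambda)$ be the tight guarantee for $k$ units facing expected demand $\lambda$. In fixed order it is given by the differential equation in Definition 3, and $\Gamma(k,k)=\gamma_k^*$. In random order it equals $\mathbb E[\min\{\mathrm{Poi}(\lambda),k\}]/\lambda$. For both orders and every integer $K\ge2$, Theorems 2 and 3 show that the best possible guarantee is

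$$
\begin{array}{ll}
\text{exactly } \Gamma(K-1,K) & \text{for hidden sizes},\\
\text{exactly } \Gamma(K,K) & \text{for soft capacity},\\
\text{between } \Gamma(K-1,K)\text{ and }\Gamma(K,K+1) & \text{for observed sizes}.
\end{array}
$$

These statements hold for any number of resources. In the last line, the losses $1-\Gamma$ at the two ends differ by a factor of at most $1+1/K$. In fixed order, the interval has width less than $K^{-3/2}$.

**Table 1.** Guarantees for hard capacities, rounded to three decimals.

| Value of $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Existing guarantee $1-1/\sqrt K$ | 0.293 | 0.423 | 0.500 | 0.553 |
| **Tight guarantee, hidden sizes, fixed order** | **0.333** | **0.482** | **0.567** | **0.622** |
| Our upper bound, observed sizes, fixed order | 0.482 | 0.567 | 0.622 | 0.662 |
| Existing upper bound $\gamma_K^*$, fixed order | 0.615 | 0.674 | 0.712 | 0.739 |
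| **Tight guarantee, hidden sizes, random order** | **0.432** | **0.584** | **0.663** | **0.713** |

**Implementation.** In fixed order, the optimal scheme runs in polynomial time without discretizing sizes. It uses only the mean of each size distribution and one sample from it.

### 1.3. Roadmap

Section 2 defines the problems and explains the techniques. Section 3 presents the reduction, and Section 4 derives the tight guarantees. Section 5 gives the implementation and an instance-by-instance comparison of optimal policies. Section 6 concludes. Proofs are collected in the Appendix.

## 2. Problem Formulations and New Techniques

### 2.1. Problem Formulation for Online Generalized Assignment

There are $m$ resources of capacity $K$ and $T$ queries. On arrival, query $t$ reveals a type $\theta_t$. For each resource $j$, the type determines the joint distribution of a reward $r_{tj}\ge0$ and a size $d_{tj}\in[0,1]$. With observed sizes, the type includes the sizes themselves. The benchmark is

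$$
\begin{aligned}
\mathrm{LP}=\max_{y\ge0}\quad&\sum_{t,j}\mathbb E[r_{tj}\,y_{tj}(\theta_t)]\\
\text{s.t.}\quad&\sum_t\mathbb E[d_{tj}\,y_{tj}(\theta_t)]\le K\quad\forall j,
\qquad\sum_j y_{tj}(\theta)\le1\quad\forall t,\theta .
\end{aligned}
$$

For hard capacities, LP bounds the expected reward of every online policy. With observed sizes it also bounds that of the prophet. For soft capacities we keep the same benchmark.

### 2.2. Reduction to Single-resource Problems

**Definition 1 ($k$-unit problem).** Query $t$ is active independently with probability $p_t$. A scheme decides whether to *select* each query before learning whether it is active. The *count* is the number of selected active queries so far, and the scheme may select only while the count is below $k$. The *load* is $\sum_tp_t$, and the *guarantee* is $\min_t\Pr(t\text{ is selected})$.

This is equivalent to an online contention resolution scheme (OCRS) for $k$ units: selecting a query means committing to accept it if it is active.

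**Definition 2 (Bounded knapsack problem).** Query $t$ has an independent size $d_t\in[0,1]$, with $\sum_t\mathbb E d_t\le K$. The *usage* is the total size of the selected queries. With hidden or observed sizes, the usage must stay at most $K$ almost surely. With soft capacity, a query may be selected only while the usage is below $K$.

If the decision precedes the size, the guarantee is $\min_t\Pr(t\text{ is selected})$. Otherwise, this probability is conditioned on each positive value of $d_t$, and the minimum is also taken over those values.

We use the standard routing argument (Alaei et al. 2013, Jiang et al. 2021). Route query $t$ to resource $j$ with probability $y^*_{tj}(\theta_t)$, where $y^*$ solves the LP. Resource $j$ sees size $d_{tj}$ if the query is routed to it, and size zero otherwise. This is an instance of Definition 2. Serve a query if the resource to which it is routed selects it.

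Our schemes select independently of the current query's type, routing, reward and size. A single-resource guarantee $\gamma$ therefore gives expected reward at least $\gamma\cdot\mathrm{LP}$.

### 2.3. New Techniques for Arbitrary Sizes

Among distributions on $[0,1]$ with a given mean, the Bernoulli distribution is the most variable. It is thus natural to expect unit sizes to be hardest. The usual convexity argument does not prove this, because the value of remaining capacity is not concave when queries are indivisible. A tiny query can destroy the room for a whole unit.

We separate variability from indivisibility by using two layers.

1. The *outer layer* reads a realized size $d$ as a unit query that is active with probability $d$. It averages the decisions of a $k$-unit scheme over this extra randomness. The result is a fractional policy that respects capacity $k$ on every sequence of sizes.
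2. The *inner layer* rounds these fractions online. It tracks the usage under every value of its own random seed, and serves each query on the seeds with the least usage. All usages then stay within one unit of each other.

**Comparison to Alaei et al. (2013).** Their generalized Magician serves each query on the least-used sample paths of the *unconditional* usage distribution. We use their rule as well, but apply it twice: to a simulated integer count, and to the usage *conditional on all realized sizes*. The conditional distribution has range at most one, which makes an exact analysis possible.

**Comparison to Jiang et al. (2021).** They show that Alaei's rule is optimal for $k$ units and that Poisson demand is the worst case. The resulting constants had appeared in Wang et al. (2018). We need this characterization at loads other than $k$. Proposition 1 gives that extension, with a short comparison proof in place of their LP duality argument.

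### 2.4. Further Related Work

**Knapsack schemes.** For observed sizes at most half the capacity, Dütting et al. (2020) obtain a $1/3$ prophet inequality, and Adamczyk and Włodarczyk (2018) obtain a $1/3$ random-order scheme. Yoshinaga and Kawase (2023) study sizes revealed after the decision. Their tight guarantee of $1/2$ for soft capacity is the case $K=1$ of Theorem 2(ii).

**Random order.** The tight $k$-unit guarantee $1-e^{-k}k^k/k!$ at load $k$ is known; see Lee and Singla (2018), Arnosti and Ma (2023), and the discussion in Dughmi et al. (2026). Proposition 2 covers every load.

**Rounding.** Devanur et al. (2012) compare bounded bids with Bernoulli bids in i.i.d. AdWords, where the objective is concave in consumption. Rounding at the cost of one extra item is classical offline (Shmoys and Tardos 1993). Online rounding with exact marginals for equal sizes appears in Naor et al. (2025). The invariant in our inner layer is the one behind list scheduling (Graham 1966).

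## 3. From Unit Sizes to Arbitrary Sizes

### 3.1. Algorithm and Interpretation

In this section, queries are indexed by their position in the arrival order.

> **Algorithm 1 (Two-layer Magician).**
>
> **Input:** a $k$-unit scheme $\Pi$ for the instance in which each query is active with probability equal to its mean size.
>
> Draw a seed $U$ uniformly from $[0,1)$. Set $x_0(u)=0$ for all $u\in[0,1)$. For $t=1,\dots,T$:
>
> 1. Let $f_t$ be the probability that $\Pi$ selects the current query, given the order so far, when each earlier query $s$ is active independently with probability equal to its recorded size $d_s$.
> 2. Choose a set $S_t\subseteq[0,1)$ of measure $f_t$ on which $x_{t-1}$ is smallest. Select the query if and only if $U\in S_t$.
> 3. If the query is selected, record its size as $d_t$. Otherwise, record an independent sample from its size distribution.
> 4. Set $x_t=x_{t-1}+d_t\mathbf 1_{S_t}$.

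**Remarks about Algorithm 1.**

1. Ties in Step 2 are broken by a fixed rule that ignores $U$. Each $S_t$ is a finite union of half-open intervals.
2. The actual usage after $t$ queries is $x_t(U)$.
3. Given the seed, the order and the past, $d_t$ has the same distribution in both branches of Step 3. Hence the recorded sizes have their original joint distribution, and the order and recorded sizes are jointly independent of $U$.

### 3.2. Guarantee of the Reduction

The outer layer preserves selection probabilities. It also leaves room for the current fraction even if the current size turns out to be one.

**Lemma 1.** *Almost surely, for every $t$,*
$$\sum_{s<t}f_sd_s+f_t\le k.\tag{1}$$
*Moreover, the expected fraction assigned to each query equals its selection probability under $\Pi$.*

The inner layer satisfies the following deterministic bounds.

**Lemma 2.** *For any sequence $(f_t,d_t)\in[0,1]^2$, Steps 2 and 4 ensure that*
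$$x_t(u)<\sum_{s\le t}f_sd_s+1\qquad\text{for all }u,\tag{2}$$
$$x_{t-1}(u)<\sum_{s<t}f_sd_s+f_t\qquad\text{for all }u\in S_t.\tag{3}$$

Both lemmas are proved in Appendix A. Given the order and the recorded sizes, query $t$ is selected with probability $f_t$, because $U$ is independent of them. If it is selected, (3) and (1) show that the usage before it was less than $k$. This proves our main theorem.

**Theorem 1.** *Fix an integer $k\ge1$, independent sizes in $[0,1]$, and any distribution of the arrival order that is independent of the sizes. Let $\Pi$ be a $k$-unit scheme whose activation probabilities are the mean sizes. Then Algorithm 1 selects every query with exactly the same probability as $\Pi$. It decides before seeing the current size, and it selects only while the usage is less than $k$. In particular, its usage is always less than $k+1$.*

## 4. Tight Guarantees

### 4.1. The $k$-unit Problem with Arbitrary Load

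Given a distribution of the count, the *lowest-count rule of mass $q$* selects with total probability $q$, using the smallest counts first and randomizing at a threshold count. This is the rule of Alaei (2014).

**Definition 3.** For $\gamma\in[0,1]$, let $F_0\equiv0$. For $j\ge1$, let $F_j$ solve
$$F_j(0)=1,\qquad F_j'=\min\{F_{j-1},\gamma\}-\min\{F_j,\gamma\}.\tag{4}$$
Define
$$\Gamma^{\rm fix}(k,\lambda)=\max\{\gamma:F_k(\lambda)\ge\gamma\},
\qquad
\Gamma^{\rm rand}(k,\lambda)=\frac{\mathbb E[\min\{\mathrm{Poi}(\lambda),k\}]}{\lambda}.$$

The system (4) is Lipschitz, so its solution is unique and continuous in $\gamma$, and the maximum exists. The value $F_j(s)$ is the probability that the count is below $j$ after the lowest-count rule of mass $\gamma$ has faced Poisson demand of mean $s$.

**Proposition 1.** *In fixed order, the following hold with $\Gamma=\Gamma^{\rm fix}$.*

*(a) Every $k$-unit instance of load at most $\lambda$ admits the guarantee $\Gamma(k,\lambda)$.*

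*(b) Consider $n$ queries with a common activation probability $p_n$, where $np_n\to\lambda$. If a guarantee $\gamma$ is attainable for all large $n$, then $\gamma\le\Gamma(k,\lambda)$.*

**Proposition 2.** *In random order, statements (a) and (b) hold with $\Gamma=\Gamma^{\rm rand}$.*

The proofs are in Appendix B. From now on, $\Gamma$ denotes $\Gamma^{\rm fix}$ or $\Gamma^{\rm rand}$ according to the arrival order.

### 4.2. Guarantee and Tightness

**Theorem 2.** *In fixed order and in random order, the best possible guarantee for the bounded knapsack problem is*

*(i) $\Gamma(K-1,K)$ with hidden sizes, for every integer $K\ge2$;*

*(ii) $\Gamma(K,K)$ with soft capacity, for every integer $K\ge1$.*

*These are also the best possible ratios relative to LP for online generalized assignment, with any number of resources.*

Part (i) shows that the spare unit in Theorem 1 cannot be avoided. In the hard instance, each query has size one with a small probability and a tiny positive size otherwise. Serving a query almost always leaves a tiny amount in the knapsack, which makes its last unit unusable.

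Observing sizes in advance improves matters by at most one step in $K$.

**Theorem 3.** *With observed sizes and integer capacity $K\ge2$, the best possible guarantee lies in*
$$[\Gamma(K-1,K),\ \Gamma(K,K+1)].$$
*If the capacity and the bound on expected total size are a real number $C<K$, the best possible guarantee tends to $\Gamma(K-1,K)$ as $C\uparrow K$. Both statements hold in either order, and also for the ratio relative to LP.*

The next proposition quantifies these bounds.

**Proposition 3.** *For every integer $K\ge2$ and both orders,*
$$1-\Gamma(K-1,K)\le\Big(1+\frac1K\Big)\big(1-\Gamma(K,K+1)\big).\tag{5}$$
*In fixed order,*
$$\Gamma(K-1,K)>1-\frac1{\sqrt K},
\qquad
\Gamma(K-1,K)\ge\Big(1-\frac1K\Big)\gamma^*_{K-1}.\tag{6}$$

Thus the previous guarantee is strictly improved for every $K\ge2$. Arbitrary hidden sizes cost at most an additive $1/K$ compared with the $(K-1)$-unit problem. Theorems 2 and 3 and Proposition 3 are proved in Appendix C.

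## 5. Extensions

### 5.1. A Polynomial-time Implementation

In fixed order, take $\Pi$ to be the lowest-count rule of mass $\gamma$, for any $\gamma\le\Gamma^{\rm fix}(k,\lambda)$. Maintain two distributions on $\{0,\dots,k\}$, both initially concentrated at zero:

- $\rho$, the unconditional distribution of the simulated count;
- $\pi$, its distribution conditional on the recorded sizes.

Let $s_t(n)$ be the probability with which the rule, applied to $\rho$, selects at count $n$. Then
$$f_t=\sum_n\pi(n)s_t(n).$$
To update $\rho$, move a fraction $s_t(n)\,\mathbb E d_t$ of the mass at each count $n$ to $n+1$. To update $\pi$, move a fraction $s_t(n)\,d_t$.

The function $x_t$ has at most $t+1$ constant pieces, because Step 2 splits at most one piece. Keeping the pieces sorted requires one merge per query. The scheme therefore takes $O(T(k+T))$ arithmetic operations. It needs no information about future queries or their order beyond the bound on total load.

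### 5.2. Comparing Optimal Policies Instance by Instance

Consider one resource, a fixed order, and observed rewards $r_t$ and sizes $d_t\in(0,1]$. We place no restriction on the load. Define:

- $V^{\rm hard}(C)$, the optimal online reward with capacity $C$;
- $V^{\rm div}(C)$, the optimal online reward when queries can be served fractionally;
- $V^{\rm unit}(k)$, the optimal online reward with $k$ units, when a realization $(r,d)$ becomes a unit query of reward $r/d$ with probability $d$ and disappears otherwise.

**Theorem 4.** *For every instance, real $C\ge0$ and integer $k\ge1$,*
$$V^{\rm hard}(C+1)\ge V^{\rm div}(C),
\qquad
V^{\rm div}(k)\ge V^{\rm unit}(k).$$

The proof is in Appendix D. Indivisibility thus costs an online policy no more than the capacity of one largest query. The unit instance has the same LP as the original one. Any additive regret bound against this LP for $k$ units therefore transfers to the knapsack of capacity $k+1$, with the extra term $\mathrm{LP}(k+1)-\mathrm{LP}(k)$.

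## 6. Concluding Remarks

The $k$-unit problem determines the performance of online knapsack with bounded sizes. The correspondence is exact for soft capacities. For hard capacities with hidden sizes, it is exact after removing one unit.

For observed sizes at integer capacity, we have not determined the exact value within the interval of Theorem 3. We also make no claim about arrival orders that react to the policy's decisions, since those decisions reveal information about the seed.

# Appendix: Proofs of Lemmas, Propositions and Theorems

## A. Proofs in Section 3

### A.1. Proof of Lemma 1

Given the order and all recorded sizes, draw independent variables $Z_t\sim\mathrm{Bernoulli}(d_t)$. Run $\Pi$ with these activity indicators, and let $Y_t$ indicate selection.

Without conditioning on the sizes, the activity indicators are independent and have the means for which $\Pi$ was designed. Feasibility of $\Pi$ gives, almost surely,
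$$\sum_{s<t}Y_sZ_s+Y_t\le k.$$

Now condition on the order and the sizes. The decision $Y_s$ depends only on the order so far, earlier indicators, and the randomness of $\Pi$. It therefore has conditional mean $f_s$ and is conditionally independent of $Z_s$. Taking conditional expectations proves (1). Averaging the conditional mean of each query's decision proves the second claim. ∎

### A.2. Proof of Lemma 2

We first show by induction that
$$\max x_t-\min x_t\le1.$$
The difference between two seeds is unchanged if both lie in $S_t$ or both lie outside it. For $u\in S_t$ and $v\notin S_t$, the induction hypothesis and the choice of $S_t$ give
$$x_{t-1}(u)-x_{t-1}(v)\in[-1,0].$$
Adding $d_t\in[0,1]$ leaves this difference in $[-1,1]$.

The step function $x_t$ has integral $\sum_{s\le t}f_sd_s$. Its maximum is attained on a set of positive measure, and its other values are at most one smaller. Its integral is therefore strictly greater than $\max x_t-1$, which is (2).

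The set $S_t$ is determined by $x_{t-1}$ and $f_t$, so we may apply (2) with $d_t$ replaced by one. For $u\in S_t$, this gives
$$x_{t-1}(u)+1<\sum_{s<t}f_sd_s+f_t+1,$$
which is (3). ∎

## B. Proofs in Section 4.1

For a count $N$, write $a_j=\mathbb E(j-N)^+$. Then
$$a_0=0,\qquad a_j-a_{j-1}=\Pr(N<j),\qquad a_k\ge k-\mathbb EN.\tag{7}$$
A query that is active with probability $h$ decreases $a_j$ by $h\Pr(\text{selected},N<j)$. If it is selected with total probability $q$, the new value of $a_j$ is at least
$$
\Phi_{h,q}(a)_j:=a_j-h\min\{a_j-a_{j-1},q\}
=\max\{(1-h)a_j+ha_{j-1},\ a_j-hq\}.
$$
Equality holds for the lowest-count rule. For $h\in[0,1]$, the map $\Phi_{h,q}$ is nondecreasing in every coordinate of $a$.

### B.1. Proof of Proposition 1

The solutions of (4) are nonincreasing and satisfy $F_{j-1}\le F_j$. Indeed, suppose $F_{j-1}$ is nonincreasing. Wherever $F_j<F_{j-1}$, the difference $F_j-F_{j-1}$ has nonnegative derivative, so it cannot become negative. Equation (4) then gives $F_j'\le0$.

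Set $A_j=\sum_{i\le j}F_i$. Then $A_j(0)=j$ and
$$A_j'=-\min\{A_j-A_{j-1},\gamma\}.\tag{8}$$

**Part (a).** Suppose $F_k(\lambda)\ge\gamma$. Run the lowest-count rule of mass $\gamma$ without imposing a capacity. Let $N_t$ be the count after $t$ queries, let $a^t$ be its associated vector, and let $s_t=\sum_{i\le t}p_i$.

Since each $F_j$ is nonincreasing, (8) gives $A(s+h)\ge\Phi_{h,\gamma}(A(s))$. Monotonicity of $\Phi$ then yields $a^t\le A(s_t)$ by induction.

For $s\le\lambda$ we have $F_k(s)\ge\gamma$, so $A_k(s)=k-\gamma s$. Also $\mathbb EN_t=\gamma s_t$. By (7), $a_k^t\ge A_k(s_t)$. Therefore
$$\Pr(N_t<k)=a_k^t-a_{k-1}^t\ge F_k(s_t)\ge\gamma.$$
The rule never needs a count of $k$ or more, so it is feasible.

**Part (b).** We may assume that every selection probability is exactly $\gamma$. To arrange this, discard selections at random while continuing to simulate the original scheme.

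Let $b^t$ be the result of applying $\Phi_{p_n,\gamma}$ to $A(0)$ a total of $t$ times. Monotonicity gives $a^t\ge b^t$. Since the count never exceeds $k$,
$$a_k^t=k-\gamma tp_n\le b_k^t.$$
The last query is selected with probability $\gamma$, so
$$\gamma\le a_k^{n-1}-a_{k-1}^{n-1}\le b_k^{n-1}-b_{k-1}^{n-1}.$$
The sequence $b^t$ is Euler's method for the Lipschitz system (8). The right side therefore converges to $F_k(\lambda)$, and $\gamma\le\Gamma^{\rm fix}(k,\lambda)$. ∎

Together, the two arguments also show that every $\gamma\le\Gamma^{\rm fix}(k,\lambda)$ satisfies $F_k(\lambda)\ge\gamma$. This justifies the choice of $\gamma$ in Section 5.1.

### B.2. Proof of Proposition 2

Part (b) follows by taking limits in
$$np_n\gamma\le\mathbb E\min\{\mathrm{Bin}(n,p_n),k\}.$$

For part (a), insert simulated queries at random positions so that the load is exactly $\lambda$. Let $T$ be the resulting number of queries, indexed by identity. Define
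$$P_j(s)=\Pr(\mathrm{Poi}(s)<j),\qquad B_j(s)=\mathbb E(j-\mathrm{Poi}(s))^+.$$
Then $B_j'=-P_j$ and $B_j-B_{j-1}=P_j$.

**An auxiliary process.** Give each query an independent uniform slot in $\{1,\dots,M\}$. Process the pairs $(i,t)$ in lexicographic order. Query $t$ arrives at step $(i,t)$ if its slot is $i$.

Whether or not it arrives, this step advances a clock from $s$ to $s+h$, where $h=p_t/M$. Let $q_{it}$ be the average of $P_k$ over $[s,s+h]$, or $P_k(s)$ if $h=0$. When the query arrives, apply the lowest-count rule of mass $q_{it}$ to the distribution of the count *conditional on this arrival*. For now, impose no capacity.

Every update increases an integer count by zero or one, so it preserves the order of two counts under common randomness. Conditioning on the arrival of $t$ at the current step only removes its possible earlier update. Hence, just before step $(i,t)$,
$$\Pr(N<j\mid t\text{ has slot }i)\ge\Pr(N<j).\tag{9}$$
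It follows that the step changes the unconditional vector $a$ to at most $\Phi_{h,q_{it}}(a)$.

For $j\le k$, the function $P_j$ is nonincreasing and at most $P_k$. Thus
$$\int_s^{s+h}P_j\le h\min\{P_j(s),q_{it}\},$$
and so $B_j(s+h)\ge\Phi_{h,q_{it}}(B(s))_j$. By induction, $a_j\le B_j(s)$ for all $j\le k$ whenever the clock reads $s$.

The expected count is $\int_0^sP_k=k-B_k(s)$. By (7),
$$\Pr(N<k)\ge B_k(s)-B_{k-1}(s)=P_k(s)\ge q_{it}.$$
With (9), this shows that the rule selects only at counts below $k$.

The clock interval of step $(i,t)$ lies in $[(i-1)\lambda/M,\ i\lambda/M]$. Query $t$ is therefore selected with probability
$$\frac1M\sum_{i=1}^Mq_{it}\ \longrightarrow\ \frac1\lambda\int_0^\lambda P_k=\Gamma^{\rm rand}(k,\lambda)\qquad(M\to\infty).$$

**Returning to random order.** Draw $T$ independent slots, sort them, and assign them to the queries as they arrive. If two slots coincide, select nothing. Otherwise, follow the auxiliary process. Each selection probability decreases by at most $T^2/M$.

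There are finitely many deterministic schemes, so the attainable vectors of selection probabilities form a polytope. Letting $M\to\infty$ proves (a). ∎

## C. Proofs in Section 4.2

### C.1. Proof of Theorem 2

**Attainability.** Apply Theorem 1 to the schemes in Propositions 1 and 2, with load $K$. Take $k=K-1$ for hidden sizes and $k=K$ for soft capacity. Section 2.2 extends these guarantees to multiple resources.

**Upper bound for soft capacity.** Take $n$ queries that have size one with probability $K/n$ and size zero otherwise. This is the $K$-unit problem, whether or not sizes are observed. Part (b) of Propositions 1 and 2 gives the bound.

**Upper bound for hidden sizes.** Let $p_n=K/n-1/n^2$. Take $n$ queries that have size one with probability $p_n$ and size $1/n^2$ otherwise. Their expected total size is at most $K$. Call a query active if its size is one.

Every query can have size one. A feasible scheme therefore selects only when its usage is at most $K-1$. If it selects after $K-1$ active queries have already been selected, its usage must be exactly $K-1$. In that case all previously selected queries were active, including the first. The first selected query is active with probability at most $p_n$.

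Now stop the scheme once it has selected $K-1$ active queries. Each selection probability decreases by at most $p_n$, and the stopped scheme is a $(K-1)$-unit scheme. Since $p_n\to0$ and $np_n\to K$, part (b) of Propositions 1 and 2 bounds the guarantee by $\Gamma(K-1,K)$.

**Tightness relative to LP.** We use the minimax argument of Lee and Singla (2018). Suppose that $\gamma$ is unattainable on one of these finite instances. The attainable vectors $(\gamma_t)$ of selection probabilities form a polytope. By separation, there are weights $w_t\ge0$ summing to one such that every scheme has
$$\sum_tw_t\gamma_t<\gamma.$$
In the hidden-size instance, give query $t$ reward $w_t$. In the Bernoulli instance, give it reward $w_t/\Pr(d_t>0)$ when its size is positive, and zero otherwise. The LP serves every query and has value one. Every online policy earns less than $\gamma$. ∎

### C.2. Proof of Theorem 3

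At capacity $K$, the lower bound follows from Theorem 2(i), because that scheme decides independently of the current size.

For the upper bounds, let $C<k+1$ be a capacity, with $k$ an integer. Take $n$ queries, each with size
$$\sigma_n=\frac C{k+1}+\frac1n$$
with probability $p_n=C/(n\sigma_n)$, and size zero otherwise. For large $n$ we have $\sigma_n\le1$. At most $k$ queries of positive size fit, while $np_n\to k+1$. Part (b) of Propositions 1 and 2 bounds the guarantee by $\Gamma(k,k+1)$. Use $k=K$ when $C=K$, and $k=K-1$ when $C<K$. The minimax argument of Appendix C.1 gives the same bounds relative to LP.

Finally, let $1<C<K$. Run the outer layer with $K-1$ units and load bound $K$, and multiply every fraction by $(C-1)/(K-1)$. By (1), the fractional usage is at most $C-1$. By (2), the actual usage is less than $C$. The guarantee is at least
$$\frac{C-1}{K-1}\,\Gamma(K-1,K),$$
which proves the limit. ∎

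### C.3. Proof of Proposition 3

**Inequality (5) in random order.** Write $\mathrm{Poi}(K+1)$ as the sum of independent variables $\mathrm{Poi}(K)$ and $\mathrm{Poi}(1)$. Jensen's inequality gives
$$\mathbb E(\mathrm{Poi}(K)-K+1)^+\le\mathbb E(\mathrm{Poi}(K+1)-K)^+.$$
The left side is $K(1-\Gamma(K-1,K))$, and the right side is $(K+1)(1-\Gamma(K,K+1))$.

**Inequality (5) in fixed order.** Let $g=\Gamma(K,K+1)$. Fix a unit instance of load at most $K$, and nonnegative weights summing to one. Let $W_j\le1$ be the largest weighted sum of selection probabilities attainable with $j$ units.

Simulate an optimal $K$-unit scheme, and discard all selections made at one count chosen uniformly from $\{0,\dots,K-1\}$. This is a $(K-1)$-unit scheme, so
$$w:=W_K-W_{K-1}\le W_K/K\le1/K.$$

Place an always-active query of weight $w$ at the front. The optimal $K$-unit value is still $W_K$, while the total weight is $1+w$ and the load is at most $K+1$. Hence $W_K\ge g(1+w)$, and
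$$1-W_{K-1}=1+w-W_K\le(1-g)(1+w)\le(1-g)(1+1/K).$$
This holds for all weights and instances. The minimax theorem and Proposition 1(b) give (5).

**First inequality in (6).** We use a continuous version of the geometric bound of Alaei (2014):
$$\min\{F_{j-1},\gamma\}\le\gamma F_j.\tag{10}$$
It is immediate for $j=1$. For $j\ge2$, it holds with equality while $F_{j-1}\ge\gamma$, because then $F_j=1$. Afterwards, let $D=\gamma F_j-F_{j-1}$. By (4) and induction on $j$,
$$D'\ge-\gamma F_j+F_{j-1}+(\gamma F_{j-1}-F_{j-2})\ge-D.$$
Thus $D$ stays nonnegative, proving (10).

Take $k=K-1$ and $\gamma=\Gamma(k,K)$. Since $0\le A_k(K)=k-\gamma K$, we have $\gamma<1$. Continuity and maximality then give $F_k(K)=\gamma$. We also have $\gamma>0$, since $F_k\equiv1$ when $\gamma=0$. By (10),
$$K-1-\gamma K=\sum_{j=1}^kF_j(K)\le\sum_{i=1}^k\gamma^i<\frac\gamma{1-\gamma}.$$
Rearranging gives $K(1-\gamma)^2<1$.

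**Second inequality in (6).** In a unit instance of load $K$, ignore each query independently with probability $1/K$. The remaining load is $K-1$, for which $K-1$ units give the guarantee $\gamma^*_{K-1}$. Proposition 1(b) completes the proof. ∎

## D. Proofs in Section 5

### D.1. Proof of Theorem 4

Simulate an optimal divisible policy with capacity $C$, and pass its fractions to Steps 2 and 4 of Algorithm 1. The fractions do not depend on $U$, so the expected reward is preserved. By (2), the actual usage is less than $C+1$. This proves the first inequality.

For the second, take an optimal policy for the unit instance. Given all rewards and sizes, draw independent variables $Z_t\sim\mathrm{Bernoulli}(d_t)$ indicating which unit queries appear. Let $Y_t$ indicate that the policy would accept reward $r_t/d_t$ if query $t$ appeared. Define
$$f_t=\mathbb E[Y_t\mid(r_s,d_s)_{s\le t}].$$
These fractions form an online divisible policy.

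Given the rewards and sizes, $Y_t$ is independent of $Z_t$ and has mean $f_t$. Taking conditional expectations in $\sum_tY_tZ_t\le k$ gives $\sum_tf_td_t\le k$. The expected reward is
$$\mathbb E\sum_tr_tf_t=\mathbb E\sum_t\frac{r_t}{d_t}Y_tZ_t=V^{\rm unit}(k).$$
∎
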